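# How Optimizers Decide Whether Masked Diffusion Finds the Reasoning Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model is trained on random masks and is never shown the order in which an answer should be derived. At inference it must find that order from its own confidence. We prove that it does so on a general class of reasoning tasks, and that this depends on the optimizer. Our model is one softmax attention layer over a fixed dictionary of candidate rules, such as the task-independent dictionary of all patterns on $k$ tokens. Suppose that error-free rules in the dictionary derive the answer in some unknown, instance-dependent order. For fixed $k$, full-batch Adam on the standard loss, with a sufficiently small stabilizing constant, then makes top-probability decoding recover the whole answer after polynomially many samples and steps. One architecture thus learns both path-star planning of any length and Boolean circuit evaluation. Gradient flow has no such guarantee. On a path-star task with hints, it learns every reverse step in polynomial time, yet its confidence decoding stays below 1% accuracy for exponentially long. Finally, the sample cost of wide rules is tight for top-probability decoding and disappears when positions are ranked by raw logit.

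## 1 Introduction

Many problems are easy in one order and hard in another. A path through a star graph is easy to trace backward from its destination (Bachmann & Nagarajan, 2024), and a circuit is easy to evaluate from its inputs. Masked diffusion models (MDMs) can generate tokens in any order, and they often find a good one by revealing their most confident prediction first (Kim et al., 2025; Trainin et al., 2026).

The training objective does not explain this success. Halfway through an answer of length $n$, the decoder is at a mask that training draws with probability $2^{-\Omega(n)}$. At that mask, learning the next valid step is not enough. The step must also look more confident than every wrong guess at every other position.

Anonymous (2027) proposed explaining decoding through learning dynamics. For a two-token star-graph task, they give conditions under which a two-layer Transformer prefers the reverse order. Their analysis prescribes the training stages and assumes the separation that makes confidence choose correctly. We ask whether training itself supplies such a separation:

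*When a task has a valid reasoning order, does ordinary training make the model's confidence find one?*

Their Transformer's output mass is a sum over attention routes, each carrying one token. We keep this sum, assign trainable scores directly to the routes, and allow an arbitrary route dictionary and data distribution. The loss is nonconvex, and most routes may be misleading. The learner is told neither which routes are valid nor how to order them. We prove three results.

- **Order discovery under joint training.** After Adam is run from zero on random masks, confidence decoding solves almost every instance that the valid routes can derive in any order (Theorem 4.2). No curriculum or hypothesis about the trajectory is needed.
- **An exponential separation between optimizers.** With the same model, objective and initialization, gradient flow can need exponential time for confidence decoding to work, although a fixed reverse order works after polynomial time (Theorem 4.4).
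- **The cost of normalizing confidence.** For rules with $k\le n/3$ premises, top-probability decoding costs a factor $n\binom nk$ in samples, and this is tight. Ranking by raw logit reduces the factor to $n^2$ for every $k$ (Theorem 4.2 and Proposition 4.6).

### 1.1 Related Work

**Learning to plan.** Besides Anonymous (2027), the closest analysis of dynamics is that of Huang et al. (2026), who treat multi-token prediction on a star with two three-node paths. Malach (2024) shows that next-token predictors are universal learners when given intermediate steps in a valid order. We obtain a counterpart for local rules without that order. Our tasks are classically learnable by discarding every rule that errs and chaining the rest, in the manner of Valiant (1984). The new point is that standard MDM training and decoding achieve this. Our predictor has the form of a mixture of specialists (Freund et al., 1997).

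**Guarantees for masked diffusion.** Cai & Li (2026) analyze confidence decoding with exact conditionals. Wu & Cai (2026) treat empirical risk minimizers with random unmasking. Sheriff (2026) allows adaptive decoders, provided that the risk minimizer is trained on the decoder's own masks. Kim et al. (2026) change the training masks and analyze oracle trajectories. We know of no earlier guarantee that covers optimization, ordinary random masks and confidence decoding together on a general task class. Kim & No (2026) observe that confidence can underperform a logical order in the same trained model. Theorem 4.4 gives a provable example of such a gap.

**Implicit bias of optimizers.** Logarithmic margin growth under gradient descent is well understood for linear classifiers (Ji & Telgarsky, 2019). Margin results for Adam and sign descent cover separable linear problems (Zhang et al., 2024; Fan et al., 2025), and Fan et al. list nonseparable data and attention as open directions. Our setting has both. Lemma 3.1(i) adapts the bound on Adam's average update due to Xie & Li (2024). Raw logits have been used as confidence scores in outlier detection (Hendrycks et al., 2022).

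## 2 Problem Formulation

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. An instance $x\sim\mathcal D$ consists of a prompt and an answer $y\in\mathcal V^n$, where $n\ge2$ and $K=|\mathcal V|\ge2$. The distribution $\mathcal D$ is arbitrary. A *query* $Q=(x,S,i)$ asks for $y_i$ given the prompt and the answer tokens at positions $S\subseteq[n]\setminus\{i\}$.

### 2.2 Route-Attention Masked Diffusion Model

A *route* $r$ has a target position $i$, a type $c(r)\in[m]$, and a premise set $P_r\subseteq[n]\setminus\{i\}$ that may depend on the prompt. From the prompt and the tokens at $P_r$, it either proposes a token or abstains. It is *active* in $(x,S,i)$ if $P_r\subseteq S$ and it does not abstain. An active route is *right* if it proposes $y_i$ and *wrong* otherwise.

A *dictionary* is a fixed set of routes, with at most $M$ per target position. It has *width* $k\ge1$ if $|P_r|\le k$ always. We assume that every position has a right and a wrong route active at $S=\varnothing$. Including one constant route per token ensures this.

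The parameters $\theta\in\mathbb R^m$ give route $r$ the *score* $\theta_{c(r)}$, so routes of one type share a weight. The logits and predictions are

$$
\lambda_i(v)=\log\sum_{r\text{ active, proposing }v}e^{\theta_{c(r)}},\qquad p_i=\operatorname{softmax}(\lambda_i).\tag{1}
$$

Equivalently, $p_i$ is softmax attention over the active routes with one-hot values.

**Pattern dictionary.** Suppose the prompt and answer together have $n_{\rm tot}$ tokens. The *order-$k$ pattern dictionary* contains, for each answer position, every rule of the form "if these at most $k$ other positions show these tokens, propose $v$". Each rule has its own type. This is a form of higher-order attention (Sanford et al., 2023) with one-hot embeddings, and it encodes nothing about the task. It has width $k$, $M\le K(n_{\rm tot}K+1)^k$ and $m\le nM$.

**Training objective.** We use the standard mask law: the number of masked answer positions is uniform on $[n]$, and their locations are uniform. Thus a visible set $S\subsetneq[n]$ has probability $\mu(S)=1/\big(n\binom n{|S|}\big)$. From $N$ independent pairs $(x_j,S_j)\sim\mathcal D\otimes\mu$, we form

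$$
\mathcal L(\theta)=\frac1N\sum_{j=1}^N\frac1{n-|S_j|}\sum_{i\notin S_j}\ell_{(x_j,S_j,i)}(\theta),\qquad \ell_Q=-\log p_i(y_i).\tag{2}
$$

Section 3 uses only that $\mathcal L=\sum_Qw_Q\ell_Q$ is a finite average over *training queries* with weights $w_Q\ge\omega$. In (2), $\omega=1/(Nn)$.

### 2.3 Derivable Tasks

A type and its routes are *sound* if, for almost every $x$, no route of that type is wrong in any query. Put $S^0=\varnothing$ and

$$
S^{j+1}=S^j\cup\{i\notin S^j:\text{ a sound route is active in }(x,S^j,i)\}.
$$

The instance $x$ is *derivable* if $S^j=[n]$ for some $j$, and the least such $j$ is its *depth*. The derivation order may vary with $x$. Unsound types are unrestricted, and may be right on almost all instances.

## 3 Joint Learning of Route Scores

### 3.1 The Speed of Adam

Fix $0\le\beta_1\le\beta_2<1$. With $\theta_0=0$ and $g_t=-\nabla\mathcal L(\theta_t)$, bias-corrected Adam (Kingma & Ba, 2015) is the coordinatewise iteration

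$$
\bar g_t=\frac{\sum_{j=0}^t\beta_1^jg_{t-j}}{\sum_{j=0}^t\beta_1^j},\quad
v_t=\frac{\sum_{j=0}^t\beta_2^jg_{t-j}^2}{\sum_{j=0}^t\beta_2^j},\quad
u_t=\frac{\bar g_t}{\sqrt{v_t}+\epsilon},\quad
\theta_{t+1}=\theta_t+\eta u_t.
$$

We use $0/0=0$ and $0^0=1$, so $\beta_1=\beta_2=\epsilon=0$ is sign descent.

Put $B=1/(1-\beta_2)$, $C_0=21B^3$ and $C_\beta=10^5B^3$. Let $\Lambda=0$ if $\beta_1=\beta_2$, and $\Lambda=\log(2/\epsilon)$ otherwise. A run of $T$ steps is *admissible* if

$$
\eta\le\frac{\omega}{C_\beta m^2},\qquad
T\ge C_\beta m^2\Big(\frac{\log M}{\omega\eta}+\Lambda\Big),\qquad
0\le\epsilon\le\eta e^{-5B\eta T}.\tag{3}
$$

For example, take $\eta=\omega/(10BC_\beta m^2)$, any $T\ge5C_\beta m^2\log M/(\omega\eta)$, and $\epsilon=\eta e^{-5B\eta T}$. Hence $T=O(m^4\omega^{-2}\log M)$ steps suffice. When $\beta_1=\beta_2$, one may take $\epsilon=0$. Remark 4.5 explains why $\epsilon$ must be small.

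Define the *deficit* of type $c$ as $d_c(t)=\eta t-\theta_{t,c}$. Call a type *reliable* if it is active in some training query and wrong in none.

**Lemma 3.1 (Deficits under Adam).** *In an admissible run, the following hold for $0\le s\le t\le T$.*

(i) *If $\bar g_{\tau,c}\le0$ for $\nu$ steps $\tau\in[s,t)$, then $d_c(t)-d_c(s)\ge\frac\eta2(\nu-C_0\Lambda)$.*

(ii) *Every reliable type has $d_c(t)\le C_0\eta^2t$.*

(iii) *$\mathcal L(\theta_t)\le\log M+C_0\eta^2t$.*

A reliable type therefore rises at almost full speed, even when other routes already explain its queries. A type that falls behind cannot recover the lost distance, apart from the term involving $\Lambda$.

### 3.2 Score Separation at Finite Time

**Theorem 3.2 (Score separation).** *Let $\Gamma=\eta T/(100m^2)$. After an admissible run, $\Gamma\ge\log M$ and:*

(a) *Every reliable type has score at least $\eta T-\Gamma$.*

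(b) *In a training query with an active reliable type, every wrong route has score at most $\eta T-8\Gamma$.*

(c) *In every training query, no wrong route outscores the best right route by more than $\Gamma$.*

Parts (a) and (b) give valid steps a large margin, and part (c) limits the margin of mistakes. The main step is (b). Deficits accumulate, so at some time no type near the top is moving down. The types above a wide score gap have almost no net upward gradient. At that time each reliable type must therefore have a tiny gradient, which forces its wrong competitors to be far below it.

## 4 From Learned Scores to Decoding

**Decoding rules.** Decoding starts with the whole answer masked. Each step selects a masked position and permanently commits its most probable token, with ties broken uniformly at random.

- *Top-probability* selects the position maximizing $\max_vp_i(v)$.
- *Top-margin* maximizes the difference between the two largest probabilities.
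- *Top-logit* maximizes $\max_v\lambda_i(v)$.
- *Threshold* decoding commits, in each round, all positions with $\max_vp_i(v)\ge1-e^{-4\Gamma}$.

Accuracy is the probability of returning the entire answer of a fresh instance.

### 4.1 Transfer to Unseen Masks

Call a query *good* if it satisfies both conditions below.

- **(G1)** If a sound route is active, then all active sound routes have score at least $\eta T-\Gamma$ and all wrong routes have score at most $\eta T-8\Gamma$.
- **(G2)** No wrong route outscores the best right route by more than $\Gamma$.

**Lemma 4.1 (Extreme masks certify all masks).** *Let $\Gamma\ge\log M$. For almost every derivable $x$, if all its queries with $|S|=n-1$ are good, then top-logit decoding returns $y$. If its queries with $|S|\le k$ are also good, then all four rules return $y$, and threshold decoding takes at most $\operatorname{depth}(x)$ rounds.*

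For fixed $k$, these masks have inverse-polynomial probability under $\mu$. The rare masks visited during decoding need never occur in training.

### 4.2 When Confidence Finds the Order

Let $\Phi_k=n\max_{s\le k}\binom ns\le n^{k+1}$ and $\kappa=(2m+2)\log(2m+2)+\log(1/\delta)$.

**Theorem 4.2 (Order discovery).** *Fix any distribution $\mathcal D$ and any dictionary of width $k$. With probability at least $1-\delta$ over the sample, every admissible Adam run on (2) satisfies*

$$
\mathrm{Acc}_{\rm prob},\ \mathrm{Acc}_{\rm margin},\ \mathrm{Acc}_{\rm threshold}\ \ge\ \Pr[x\text{ is derivable}]-\frac{\Phi_k\kappa}{N},
$$

$$
\mathrm{Acc}_{\rm logit}\ \ge\ \Pr[x\text{ is derivable}]-\frac{n^2\kappa}{N}.
$$

*The threshold bound holds even if success must occur within $\operatorname{depth}(x)$ rounds.*

The trained model thus matches a solver that knows all the sound rules and applies them in the best order for each instance.

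**Corollary 4.3 (One architecture for planning and computation).** *Use the order-3 pattern dictionary. With $\operatorname{poly}(n_{\rm tot},K,1/\alpha,\log(1/\delta))$ samples and Adam steps, all four rules have accuracy at least $1-\alpha$, with probability $1-\delta$, under any distribution on either task below.*

(i) *Path-star planning. The prompt lists the directed edges of a star with any number and length of arms, followed by the root and the destination. The answer is the full path after the root.*

(ii) *Circuit evaluation. Prompt token $i$ describes wire $i$ of a Boolean circuit, as either an input bit or a two-input gate with its input indices. The answer lists all wire values. The wires may be numbered arbitrarily.*

### 4.3 Gradient Flow Learns the Steps but Misses the Order

**Theorem 4.4 (Exponential separation between optimizers).** *Let $H\ge10$ be an integer and $n=20H+6$. There is a path-star task with additional hints in the prompt, and a width-one dictionary of size $\operatorname{poly}(n)$, such that every instance is derivable. For its population loss and zero initialization:*

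(a) *Left-to-right decoding has accuracy below $0.01$ for every $\theta$.*

(b) *Under gradient flow, for all $t\ge n^6$, the loss is within $3/n$ of its infimum and right-to-left decoding has accuracy $1$.*

(c) *Under gradient flow, for all $0\le t\le e^{H/2}$, top-probability and top-margin decoding have accuracy below $0.01$.*

(d) *After an admissible Adam run of $\operatorname{poly}(n)$ steps, both rules have accuracy $1$.*

The hints come from advisers with a cyclic record against one another. Fitting this record makes the model exponentially confident in a few wrong hints. Under gradient flow, the valid first step gains log-odds only logarithmically in time, so a wrong hint is committed first.

**Remark 4.5.** On this task, both rules also have accuracy below $0.01$ at any parameter within $0.01$ of the optimal loss that is reached from zero in either of two ways:

- at most $e^{H/2}/16$ steps of minibatch SGD with step sizes at most $1$;
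- at most $\epsilon e^{H/2}/2$ steps of Adam with $\eta\le1/(8B^2)$.

A polynomial-length Adam run with such steps therefore needs an exponentially small $\epsilon$ to both fit the data and decode correctly.

### 4.4 The Cost of Normalized Confidence

**Proposition 4.6 (The factor $\Phi_k$ is tight).** *Let $n\ge10^4$ and $1\le k\le n/3$. There is a task with a width-$k$ dictionary of three types, with every instance derivable, for which the following holds. If $10^4\le N\le\Phi_k/100$, then with probability at least $0.9$, sign descent on (2) has top-probability accuracy at most $1/2$ for every $\eta>0$ and $T\ge1$.*

By Theorem 4.2, $O(\Phi_k)$ samples suffice for top-probability on this task, and $O(n^2)$ suffice for top-logit. For $k=\lfloor n/3\rfloor$, the sample costs of the two rules differ exponentially.

## 5 Conclusion

In route attention, Adam on random masks makes confidence identify valid inference steps, and this suffices to find a hidden reasoning order. Near-optimal loss does not suffice, even when every step has been learned: gradient flow can reach that state and still choose a failing order for exponentially long.

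The positive theorem concerns one trained attention layer over fixed routes, exactly sound rules, and full-batch updates in exact arithmetic. The gradient-flow lower bound uses a designed dictionary. Neither result settles the joint dynamics of the factorized two-layer Transformer of Anonymous (2027). Whether the advantage of raw logits persists in deep networks is a natural experimental question.

## References

Anonymous. How learning dynamics shape decoding in masked diffusion models. Under review at *ICLR*, 2027.

G. Bachmann and V. Nagarajan. The pitfalls of next-token prediction. *ICML*, 2024.

C. Cai and G. Li. Confidence-based decoding is provably efficient for diffusion language models under random ordering. arXiv:2603.22248, 2026.

C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

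D. Hendrycks et al. Scaling out-of-distribution detection for real-world settings. *ICML*, 2022.

J. Huang, Z. Zhou, R. Xia, B. Mirzasoleiman, W. Su, and W. Huang. How transformers learn to plan via multi-token prediction. *COLM*, 2026.

Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

D. Kim and A. No. The confidence shortcut: A reasoning failure mode of masked diffusion models. arXiv:2605.29123, 2026.

J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. *ICML*, 2025.

J. Kim, J. Geuter, D. Alvarez-Melis, S. Kakade, and S. Chen. Stop training for the worst: Progressive unmasking accelerates masked diffusion training. *ICML*, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

E. Malach. Auto-regressive next-token predictors are universal learners. *ICML*, 2024.

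C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.

I. Trainin, S. Ravfogel, O. Abend, and A. Feder. Discrete diffusion models exploit asymmetry to solve lookahead planning tasks. arXiv:2602.19980, 2026.

L. Valiant. A theory of the learnable. *Communications of the ACM*, 1984.

J. Wu and C. Cai. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

C. Zhang, D. Zou, and Y. Cao. The implicit bias of Adam on separable data. *NeurIPS*, 2024.

## A Proofs for Section 3

### A.1 Gradients and Constants

For a query, let $Z^+$ and $Z^-$ be the sums of $e^{\theta_{c(r)}}$ over its right and wrong routes. Both are positive. Put $Z=Z^++Z^-$. A subscript restricts a sum to a type or a set of types. Then $\ell_Q=\log Z-\log Z^+$, so $\mathcal L(0)\le\log M$ and

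$$
g_c=\sum_Qw_Q\Big(\frac{Z_c^+}{Z^+}-\frac{Z_c}{Z}\Big)\in[-1,1].\tag{4}
$$

For a reliable type, $Z_c^+=Z_c$, and hence

$$
g_c=\sum_Qw_Q\frac{Z_cZ^-}{Z^+Z}>0.\tag{5}
$$

The Hessian of $\ell_Q$ is a difference of two covariance matrices of random basis vectors. Thus $|\xi^\top\nabla^2\mathcal L\,\zeta|\le2\|\xi\|_\infty\|\zeta\|_\infty$, which gives

$$
\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|_1\le2\|\theta-\theta'\|_\infty.\tag{6}
$$

Admissibility gives $\eta\le10^{-5}B^{-3}$ and

$$
C_0\max\Big\{\frac{\log M}\omega,\ \frac{\eta^2T}\omega,\ \eta\Lambda\Big\}\le\frac\Gamma{10},\qquad
\log\frac{2BM^3}\omega\le\frac{C_0\log M}{\omega}\le\frac\Gamma{10}.\tag{7}
$$

In particular $\Gamma\ge\log M\ge\log2$ and $\eta\le\Gamma/10$.

Adam's averages are expectations over a lag $J\in\{0,\dots,t\}$ with $\Pr[J=j]\propto\beta^j$, where $\beta\in\{\beta_1,\beta_2\}$. This lag is stochastically dominated by the untruncated geometric variable. Using $e^x\le1+2x$ on $[0,1]$, we obtain

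$$
\mathbb EJ\le B,\qquad \mathbb Ee^{xJ}\le(1-2Bx)^{-1}\quad\text{for }0\le x\le1/(4B).\tag{8}
$$

Let $A_t=\sum_{j=0}^t\beta_1^j$ and $B_t=\sum_{j=0}^t\beta_2^j$. Jensen's inequality and $\beta_1\le\beta_2$ give $\bar g_t^2\le(B_t/A_t)v_t$. Therefore $\|u_t\|_\infty\le B$, and $\|u_t\|_\infty\le1$ if $\beta_1=\beta_2$.

### A.2 Proof of Lemma 3.1

**Part (i).** Fix a coordinate. We claim that every interval $I$ of steps satisfies

$$
\sum_{t\in I}(u_t^2-1)\le6B^3\Lambda.\tag{9}
$$

This is immediate if $\beta_1=\beta_2$. Otherwise $0<\epsilon\le1$. Put

$$
h_t=g_t^2+\epsilon^2,\qquad X_t=A_t^{-1}\sum_{j=0}^t\beta_1^jh_{t-j},\qquad Y_t=v_t+\epsilon^2,
$$

so that $u_t^2\le X_t/Y_t$. Substituting $h_t=B_tY_t-\beta_2B_{t-1}Y_{t-1}$, with $B_{-1}=0$, gives

$$
A_tX_t=B_tY_t-(\beta_2-\beta_1)\sum_{j=1}^t\beta_1^{j-1}B_{t-j}Y_{t-j}.
$$

Taking $h\equiv1$ shows that the same identity holds with $X\equiv Y\equiv1$. Divide the first identity by $Y_t$ and subtract the second. This yields

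$$
u_t^2-1\le\sum_{j=1}^t\rho_{t,j}\Big(1-\frac{Y_{t-j}}{Y_t}\Big)\le\sum_{j=1}^t\rho_{t,j}(\psi_t-\psi_{t-j}),
$$

where $\rho_{t,j}=(\beta_2-\beta_1)\beta_1^{j-1}B_{t-j}/A_t$ and $\psi_t=\log(Y_t/\epsilon^2)\in[0,2\Lambda]$.

Let $\rho_j=(\beta_2-\beta_1)\beta_1^{j-1}B(1-\beta_1)$. We have $|\rho_{t,j}-\rho_j|\le2B\beta_1^{j-1}\beta_2^{t-j}$, and these errors sum to at most $2B^3$ over $t\ge j\ge1$. Replacing $\rho_{t,j}$ by $\rho_j$ thus costs at most $4B^3\Lambda$. For fixed $j$, the sum of $\psi_t-\psi_{t-j}$ over an interval telescopes to at most $2j\Lambda$. Since $\sum_jj\rho_j\le B^2$, claim (9) follows.

Finally, $1-u\ge\frac12(1-u^2)+\frac12\mathbf 1\{u\le0\}$ for every real $u$. Sum this over $[s,t)$ and multiply by $\eta$.

**Part (ii).** Fix a reliable coordinate. Each of the four factors in (5) changes by a factor at most $e^{B\eta}$ per step. Hence

$$
e^{-4B\eta j}\le g_{t-j}/g_t\le e^{4B\eta j}.
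$$

Since $g_0\ge\omega/M^2$, conditions (3) and (7) give $\epsilon\le\eta g_t$ for $t\le T$. By (8),

$$
\bar g_t\ge(1-4B^2\eta)g_t,\qquad v_t\le\frac{g_t^2}{1-16B^2\eta}.
$$

Thus $u_t\ge(1-4B^2\eta)(1-16B^2\eta)(1-\eta)\ge1-C_0\eta$. Summing proves the claim.

**Part (iii).** By (6) and (8), $\|g_t-\bar g_t\|_1\le2B^2\eta$. Also $\langle\bar g_t,u_t\rangle\ge0$. Therefore

$$
\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\eta\langle g_t,u_t\rangle+\eta^2B^2\le3B^3\eta^2.\qquad\square
$$

### A.3 Proof of Theorem 3.2

By Lemma 3.1(ii) and (7), reliable types have deficit at most $\Gamma/10$ throughout the run. This proves (a).

In any training query, a wrong route outscores the best right route by at most

$$
\log(Z^-/Z^+)+\log M\le\mathcal L(\theta_T)/\omega+\log M\le3\Gamma/10,
$$

by Lemma 3.1(iii) and (7). This proves (c). For (b), we may assume that a reliable type exists.

**Step 1: a time when no high type moves down.** Call a step $\tau<T$ a *retreat* of type $c$ if $d_c(\tau)\le11m\Gamma$ and $\bar g_{\tau,c}<0$. Suppose $c$ has $\nu\ge1$ retreats. Applying Lemma 3.1(i) from time $0$ to the last one gives

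$$
11m\Gamma\ge\tfrac\eta2(\nu-1-C_0\Lambda),
$$

so $\eta\nu\le23m\Gamma$. All types together have at most $23m^2\Gamma/\eta<T$ retreats. Fix a step $\tau<T$ that is a retreat of no type.

**Step 2: a gap in the scores.** Split $(\Gamma,\Gamma+10m\Gamma]$ into $m$ intervals of length $10\Gamma$, each open on the left. A reliable type lies in none of them, so some interval contains no deficit $d_c(\tau)$.

Let $U$ be the set of types whose deficit is at most the left endpoint of that interval. Then $U$ contains every reliable type, and $\bar g_{\tau,c}\ge0$ for all $c\in U$. At time $\tau-j$, every type in $U$ outscores every type outside $U$ by at least $10\Gamma-2B\eta j$.

**Step 3: small gradients above the gap.** A query with no active type in $U$ contributes zero to $\sum_{c\in U}g_c$. For any other query, at time $\tau-j$,

$$
\frac{Z_U^+}{Z^+}-\frac{Z_U}{Z}\le\frac{Z-Z_U}{Z}\le Me^{-10\Gamma+2B\eta j}.
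$$

Equations (4) and (8) give $\sum_{c\in U}\bar g_{\tau,c}\le2Me^{-10\Gamma}$. All terms are nonnegative, so each obeys this bound. A reliable type $c$ has positive gradients at all times, whence

$$
g_{\tau,c}\le A_\tau\bar g_{\tau,c}\le2BMe^{-10\Gamma}.\tag{10}
$$

**Step 4: wrong competitors stay low.** Take a training query in which the reliable type $c$ is active and a route of type $c'$ is wrong. By Lemma 3.1(i), all scores at time $\tau$ are at most $\eta\tau+\Gamma/20$. Keeping only this query in (5) gives

$$
g_{\tau,c}\ge\omega M^{-2}e^{-\Gamma/5-d_{c'}(\tau)}.
$$

Together with (10) and (7), this gives $d_{c'}(\tau)\ge9.7\Gamma$. Lemma 3.1(i) then gives $d_{c'}(T)\ge9.7\Gamma-\Gamma/20\ge8\Gamma$. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

We argue by induction on the decoding steps. Suppose the current visible set is $S\ne[n]$ and its tokens are correct. Take the least $j$ with $S^{j+1}\not\subseteq S$. Then $S^j\subseteq S$, so some masked position has an active sound route. Call such positions *ready*.

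A route active in $(x,S,i)$ is also active in $(x,[n]\setminus\{i\},i)$, with the same proposal. The latter query has an active sound route because $x$ is derivable. Apply (G1) to it. At the current state, every wrong token has logit at most $\eta T-8\Gamma+\log M\le\eta T-7\Gamma$, while the correct token at a ready position has logit at least $\eta T-\Gamma$. Top-logit therefore commits a correct token. Moreover,

$$
p_i(y_i)\ge1-e^{-6\Gamma}\quad\text{at every ready position.}\tag{11}
$$

Now assume that the queries with at most $k$ visible tokens are good. Let $r$ be wrong in $(x,S,i)$. It is also wrong in $(x,P_r,i)$. By (G2), that query has a right route with score at least $\theta_{c(r)}-\Gamma$, and this route remains active at $S$. Summing over $r$ gives $Z^-\le Me^\Gamma Z^+\le e^{2\Gamma}Z^+$. Since $e^\Gamma\ge2$,

$$
p_i(y_i)\ge(1+e^{2\Gamma})^{-1}\ge e^{-3\Gamma}\quad\text{at every masked position.}\tag{12}
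$$

By (12), a position with a wrong most probable token has top probability and margin at most $1-e^{-3\Gamma}$. By (11), a ready position has both at least $1-2e^{-6\Gamma}$, which is larger. Top-probability and top-margin therefore commit correct tokens.

Threshold decoding commits every ready position and no wrong token. After $j$ rounds its visible set contains $S^j$. $\square$

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Almost surely, every sound type that is active in a training query is reliable. By Theorem 3.2, all training queries are good.

Which queries are good depends on the run only through the weak ordering of the $2m+2$ numbers

$$
\theta_c,\quad\theta_c+\Gamma\quad(c\in[m]),\qquad\eta T-\Gamma,\qquad\eta T-8\Gamma.
$$

There are at most $(2m+2)^{2m+2}$ such orderings. Call $(x,S)$ *bad* if some query $(x,S,i)$ is not good. An ordering with $\Pr[(x,S)\text{ is bad}]>\kappa/N$ has no bad training pair with probability at most $e^{-\kappa}$. By a union bound, with probability at least $1-\delta$, every admissible run satisfies

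$$
\sum_S\mu(S)\Pr_x[(x,S)\text{ is bad}]\le\kappa/N.
$$

Sets of size $n-1$ have $\mu(S)=n^{-2}$. These sets and those of size at most $k$ all have $\mu(S)\ge1/\Phi_k$. The first hypothesis of Lemma 4.1 thus fails with probability at most $n^2\kappa/N$, and the combined hypothesis fails with probability at most $\Phi_k\kappa/N$. $\square$

*Proof of Corollary 4.3.* On a star, the pattern that copies the destination into $y_n$ is sound. So is the pattern "position $i+1$ shows $w$, and a given edge slot shows $(v,w)$, so propose $v$", because every non-root vertex has one incoming edge. These patterns derive the path backward.

In a circuit, the pattern that reads a wire's description and its input wires, if any, and proposes its value is sound. These patterns derive all wires in topological order.

All these patterns read at most three tokens. Apply Theorem 4.2 with $N=\lceil n^4\kappa/\alpha\rceil$ and the schedule following (3). $\square$

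### B.3 Proof of Theorem 4.4

**Task.** Take a randomly labeled star with at least two arms of $n$ edges, and let $y_i$ be the depth-$i$ vertex of the target arm. There are advisers $0,\dots,H$. Put $q=1/(4H+1)=5/(n-1)$. Independently for each $i<n$, draw

$$
(a,b)=\begin{cases}(h,h-1)&\text{with probability }4q,\text{ for each }h\in[H],\\(0,H)&\text{with probability }q.\end{cases}
$$

The prompt records, in random order, that adviser $a$ suggests $y_i$ and adviser $b$ suggests the depth-$i$ vertex of another arm. Call $(0,H)$ an *upset*. The arcs $a\to b$ form a directed cycle through all advisers. The prompt also carries an independent uniform key in $[n^5]$.

**Dictionary.** Each position $i<n$ has one route per adviser $h$, with shared score $\theta_h$. It copies that adviser's suggestion, if there is one. Each such position also has a *step route*, with premise $\{i+1\}$ and shared score $s$, that proposes the predecessor of the token at $i+1$.

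For each key $j$, position $n$ has three premise-free routes that abstain on other keys. One copies the destination and has type $j^+$. The other two copy the root and have type $j^-$. Write $z_j=\theta_{j^+}-\theta_{j^-}$. The step type and the types $j^+$ are sound, so every instance is derivable.

**Loss.** In the population loss, the pair $(S,i)$ has weight $\mu(S)/(n-|S|)$. This equals $1/n$ times the probability that $S$ is the set of positions preceding $i$ in a uniformly random order. Each position therefore has total weight $1/n$, and any other given position is visible in half of that weight. With $\gamma=(n-1)/(2n)$,

$$
\mathcal L=\gamma(F+E)+\frac1{n^6}\sum_j\log(1+2e^{-z_j}),
$$

$$
F=\mathbb E_{a,b}\log(1+e^{\theta_b-\theta_a}),\qquad
E=\mathbb E_{a,b}\log(1+o_{ab}),\qquad
o_{ab}=\frac{e^{\theta_b}}{e^{\theta_a}+e^s}.
$$

Thus $\inf\mathcal L=\gamma F^*$, where $F^*=\inf F$.

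**Lemma B.1 (Fitting the hints causes overconfidence).** *Suppose $F\le F^*+0.03$ and $e^{z_j}<2e^{H/2}$ for all $j$. Then top-probability and top-margin have accuracy below $0.01$.*

*Proof.* Let $\Delta_h=\theta_h-\theta_{h-1}$ and $\varphi(\Delta)=\log(1+e^{-\Delta})+\Delta/4$. Bounding the upset term below by $q\sum_h\Delta_h$ gives $F\ge4q\sum_h\varphi(\Delta_h)$.

The function $\varphi$ is convex with minimizer $\log3$, and $\varphi(1/2)-\varphi(\log3)>0.036$. Taking all gaps equal to $\log3$ shows that $F^*\le4qH\varphi(\log3)+q3^{-H}$. If some set of at least $H-1$ gaps had mean at most $1/2$, Jensen's inequality would give

$$
F-F^*\ge4q(H-1)(0.036)-q3^{-H}>0.03.
$$

Hence $\theta_H-\theta_0>H/2$, and $\theta_H-\theta_0>\Delta_h$ for every $h$.

At the first decoding step, every position has two candidate tokens, so both rules rank positions by absolute log-odds. An upset favors the wrong token with log-odds $\theta_H-\theta_0$. A position favoring the correct token has log-odds $\Delta_h$ or $z_j-\log2$, both of which are smaller. The first token is thus wrong whenever there is an upset. There is no upset with probability $(1-q)^{n-1}\le e^{-5}<0.01$. $\square$

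**Lemma B.2 (Gradient flow fits the hints).** *For $t\ge n^5$, gradient flow satisfies $F+E-F^*\le n^{3/2}t^{-1/2}\le1/n$.*

*Proof.* The variables $(\theta_0,\dots,\theta_H,s)$ follow the gradient flow of $\gamma(F+E)$, whose initial value is $\gamma\log3<1$. At some time $\tau\le t$, therefore,

$$
\|\nabla(F+E)\|_2\le\xi:=2.1\,t^{-1/2}<q/6.
$$

We work at time $\tau$. Direct differentiation gives

$$
-\partial_sE=\mathbb E_{a,b}\Big[\frac{e^s}{e^s+e^{\theta_a}}\cdot\frac{o_{ab}}{1+o_{ab}}\Big]>0.\tag{13}
$$

Thus $s\ge0$. Shift invariance conserves $s+\sum_h\theta_h=0$, so $\min_h\theta_h\le s$.

Suppose $\max_h\theta_h>s$. Then some arc of the cycle has $\theta_a\le s<\theta_b$. It contributes at least $q/6>\xi$ to (13), a contradiction.

Hence $s\ge\max_h\theta_h$, and (13) gives $\mathbb E\,o_{ab}\le4\xi$. It follows that $E\le4\xi$ and that the gradient of $E$ in the adviser scores has $\ell_1$-norm at most $8\xi$. Consequently

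$$
\|\nabla F\|_1\le(\sqrt{H+1}+8)\xi\le\sqrt n\,\xi.
$$

Any adviser scores with $F\le2$, including the current ones, have $\sum_{a\to b}(\theta_b-\theta_a)_+\le2/q$. Following the cycle shows that their range is at most $2/q\le0.4n$. Since $F$ is convex and shift invariant, $F-F^*\le0.4n\|\nabla F\|_1$. Thus

$$
F+E-F^*\le(4+0.4n^{3/2})\xi\le n^{3/2}t^{-1/2}
$$

at time $\tau$. The same bound holds at time $t$ because $F+E$ is nonincreasing. $\square$

*Proof of Theorem 4.4.* (a) Left-to-right decoding never activates a step route. If the adviser scores are not all equal, some arc has $\theta_b>\theta_a$. If they are equal, every hinted position is a tie. In both cases each position $i<n$ fails independently with probability at least $q$, so accuracy is at most $e^{-5}$.

(b) Under gradient flow, $\dot z_j=4n^{-6}/(e^{z_j}+2)$. Hence

$$
1+\frac{4t}{3n^6}\le e^{z_j(t)}\le1+\frac{4t}{n^6}.\tag{14}
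$$

For $t\ge n^6$ we have $e^{z_j}>2$, so position $n$ is predicted correctly and contributes less than $1/n$ to the loss. Lemma B.2 then gives the stated loss bound. It also gives $E\le1/n<q\log2$, so $o_{ab}<1$ on every arc. Every subsequent reverse step is therefore correct.

(c) For $t\le n^5$, equation (14) gives $e^{z_j}<2$. Position $n$ is then decoded wrongly under every order. For $n^5\le t\le e^{H/2}$, Lemma B.2 and (14) verify the hypotheses of Lemma B.1.

(d) Merge queries that have the same right and wrong types, counted with multiplicity. The population loss becomes a finite average with $\omega=n^{-6}$, and $m,M=O(n^5)$. Its reliable types are exactly its sound types. After an admissible run of polynomial length, Theorem 3.2 makes every query good. Lemma 4.1 completes the proof. $\square$

*Proof of Remark 4.5.* Excess loss at most $0.01$ implies $F\le F^*+0.03$. By Lemma B.1, it suffices to bound each $z=z_j$. On any batch, $g_{j^+}=-g_{j^-}\in[0,2/(e^z+2)]$, so $z$ is nondecreasing.

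An SGD step increases $z$ by at most $\min\{4/3,4e^{-z}\}$, and hence increases $e^z$ by less than $16$.

For Adam, $z$ increases by at most $2B\eta\le1/4$ per step. Equation (8) then gives $|\bar g_{t,j^\pm}|\le4e^{-z}$. The increase in $z$ is thus also at most $8\eta e^{-z}/\epsilon\le e^{-z}/\epsilon$, so $e^z$ increases by at most $2/\epsilon$.

In both cases, $e^z\le1+e^{H/2}<2e^{H/2}$ throughout the stated number of steps. $\square$

### B.4 Proof of Proposition 4.6

**Task and dictionary.** The prompt consists of independent fair bits $b,f$, and $y_i=b$ for all $i$. Let $\mathcal B=\{k+3,\dots,n\}$. There are three types.

- **Default.** Every position has two constant routes, proposing $0$ and $1$.
- **Sound.** Positions in $[k+1]$ copy $b$ from the prompt. Positions in $\mathcal B$ copy $y_{k+1}$. Position $k+2$ has one route copying $y_j$ for each $j\in\mathcal B$.
- **Heuristic.** If $f=0$, each position in $\mathcal B$ has a premise-free route proposing $b$. If $f=1$, position $k+1$ has a premise-free route and position $k+2$ has a route with premises $[k]$, both proposing $1-b$. These routes abstain for the other value of $f$.

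Every instance is derivable with depth three.

**The sample.** Let $W_+$ be the total weight of training queries with $f=0$, $i\in\mathcal B$ and $k+1\notin S$. Let $W_-$ be the total weight of those with $i\in\{k+1,k+2\}$. By the weight calculation in Appendix B.3, their means are $|\mathcal B|/(4n)\ge1/7$ and $2/n$. The following events hold together with probability at least $0.9$.

1. No sample has $[k]\subseteq S\subseteq[k+1]$. This fails with probability at most $2N/\Phi_k\le0.02$.
2. $W_+>1/8$ and $W_-<1/48$. By the Hoeffding and Markov inequalities, this fails with probability at most $e^{-2N/56^2}+96/n<0.02$.
3. Some sample masks position $1$. This fails with probability at most $2^{-N}$.

**Training.** Put $\zeta=e^{-\eta t}$. By event 3, the sound type is reliable, so its score is $\eta t$, the largest possible. By event 1, a sound route is active in every training query with a wrong heuristic route. Hence $Z\le2Z^+$ in all training queries, strictly in those counted by $W_+$. By (4), the default type always has $g_c<0$, so its score is $-\eta t$.

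Suppose the heuristic score is $0$ at time $t$. Per unit weight, each query counted by $W_+$ contributes

$$
\frac1{1+\zeta}-\frac1{1+2\zeta}\ge\frac\zeta6
$$

to its coordinate of $g$. Each query in which it is wrong contributes at least $-\zeta$, and all other contributions are nonnegative. This coordinate is therefore at least $\zeta(W_+/6-W_-)>0$. The heuristic score moves on $\eta\mathbb Z$ in steps of size at most $\eta$, so it never becomes negative.

**Decoding.** Let $f=1$ and $\zeta=e^{-\eta T}<1$. Positions in $[k]$ favor the correct token with odds $1+\zeta^{-2}$. Position $k+1$ has odds between $1$ and $(\zeta^{-1}+\zeta)/(1+\zeta)<\zeta^{-1}$. All other positions have odds $1$ until $[k]$ is revealed, so the decoder reveals $[k]$ first.

Position $k+2$ then favors the wrong token with odds at least $(1+\zeta)/\zeta>\zeta^{-1}$, and it is committed next. Decoding thus fails whenever $f=1$, which has probability $1/2$. $\square$
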